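\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Divergence and root-$n$ adequacy]{Divergence and root-$n$ adequacy, the role of the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minimum power divergence estimators in moment constrained models with Lipschitz densities were shown to be consistent by Broniatowski and Moutsouka, who left their limit behavior open. We determine it to first order in every dimension $m$ of the data, when the true density is interior to the smoothness class. For $m=1$ the estimator of the parameter of interest is asymptotically normal and efficient. For $m\geq 2$ its error, divided by $\sqrt{\log n/n}$ if $m=2$ and by $n^{-1/m}$ if $m\geq 3$, converges in probability to a deterministic vector, for which we give a formula. In the plane the formula involves the radial solution of a Monge--Amp\`ere equation. Unless the density is locally constant, the limit is nonzero for some polynomial moment. Root-$n$ consistency for all regular moment conditions therefore holds if and only if $m=1$. The estimation of a mean serves as an illustration.
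\end{abstract}

\maketitle

\section{Introduction}

A model defined by moment conditions leaves most of the distribution of the data unspecified. When that distribution is also believed to be smooth, it is tempting to estimate the parameter and the density together, by minimizing one criterion over all smooth densities which satisfy the moment conditions. The output is then a member of the model, which is not true of the discrete distributions produced by empirical likelihood.

Does the parameter of interest pay for this? Consistency does not answer the question, since tests and confidence regions depend on the size and the law of the error. This paper shows that the answer is governed by the dimension of the data. On the line there is no price. From dimension two on, the fitted density spends part of its allowed slope on fitting the noise, and is flattened as a result. The bias so created exceeds the sampling error, and we compute it.

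\subsection{Smooth moment constrained models and power divergences}

Let $X_1,\dots,X_n$ be i.i.d.\ with law $P_0$ on a compact set $K\subset\R^m$, and let $P_n$ be their empirical measure. We write $Pf$ for $\int f\,dP$ and $\lambda$ for the Lebesgue measure, and we identify a law $Q$ with its density $q$. Fix $\alpha\in(0,1]$. The power divergence of Basu, Harris, Hjort and Jones \cite{BHHJ} is
\[
D_\alpha(Q,P)=R_\alpha(Q,P)+\frac1\alpha\int p^{1+\alpha},\qquad
R_\alpha(Q,P):=\int q^{1+\alpha}-\Big(1+\frac1\alpha\Big)Pq^\alpha .
\]
Broniatowski and Moutsouka \cite{BM} minimize $R_\alpha(Q,P_n)$ over pairs $(\theta,Q)$ such that $Qg(\cdot,\theta)=0$ and $q$ lies in a class on which $q^\alpha$ is $M$-Lipschitz. Their main result, \cite[Theorem 5]{BM}, is the consistency in probability of the minimizer $(\widehat\theta_n,\widehat q_n)$. It gives no rate, and the limit distribution is left open.

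\subsection{From consistency to the limit law}

Set
\[
r_n:=\sqrt{\log n/n}\quad(m=2),\qquad r_n:=n^{-1/m}\quad(m\geq3).
\]
Let $\psi$ be the influence function of the ordinary moment estimator. Our main result, Theorem \ref{main}, states that $\sqrt n(\widehat\theta_n-\theta_0)$ converges in law to $N(0,P_0\psi\psi^T)$ when $m=1$, while for $m\geq2$
\begin{equation}\label{intro}
\frac{\widehat\theta_n-\theta_0}{r_n}\ \overset{P}{\longrightarrow}\ 
b:=\int_K p_0^{1-1/m}\,D\psi\;\nabla\Phi\Big(\frac{\nabla p_0^\alpha}{M}\Big)\,dx .
\end{equation}
Here $D\psi$ is the Jacobian matrix of $\psi$. The function $\Phi$ is radial and concave on the unit ball, depends only on $m$, and has a gradient which vanishes only at the origin. For $m=2$ it equals $\phi/\sqrt{8\pi}$, where $\phi$ is the positive radial concave solution of
\begin{equation}\label{MA}
\det D^2\phi=\phi^{-2}\ \text{ in }\{|\xi|<1\},\qquad \phi=0\ \text{ on }\{|\xi|=1\}.
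\end{equation}
The density $p_0$ may vanish, and it needs no smoothness beyond that of the model.

\subsection{Related procedures and results}

\subsubsection{Plug-in estimation}
Density estimators whose smooth functionals are efficient are said to have the plug-in property \cite{BR}. Nickl \cite{Nickl} proved this property for maximum likelihood over Sobolev balls on an interval, at interior points of the ball; see also \cite{GP}. Our treatment of $m=1$ adapts his use of interiority. In these works the class of densities is Donsker, which the Lipschitz class is not for $m\geq2$.

Minimum contrast estimators over larger classes can have suboptimal rates \cite{BiMa}. For least squares over convex classes, Kur, Putterman and Rakhlin \cite{KPR} showed that such a loss must come from the bias. The risk and the bias of least squares in convex and Lipschitz regression are studied in \cite{RB}. We know of no earlier exact limit of the type \eqref{intro} for a Lipschitz constrained estimator.

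\subsubsection{Random matching}
The rates $r_n$ are those of the random matching problem \cite{Dudley,AKT}, and $\Phi$ is a matching constant with a prescribed mean slope. For $m\geq3$, limits of matching costs are studied in \cite{GT,HW}. We use stationary gradient fields as in homogenization theory \cite{JKO}, the gravitational field of a Poisson process as in \cite{CPPR}, and an average of optimizers over translations as in \cite{HW}.

For $m=2$, Armegioiu, Goldman, Grotto and Trevisan \cite{AGGT} recently found the exact matching constant on the torus. They reduce the problem to the control of a martingale indexed by the scales, whose value solves $\partial_tW=\frac12\sqrt{\det D^2W}$. That mechanism and that equation are theirs, and \eqref{MA} is its self-similar form after a Legendre transform. We need a version with a prescribed slope and with boundary conditions, and we prove it directly with finite elements.

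\subsubsection{Specificity of the present problem}
Matching results describe the value of a supremum over Lipschitz functions, whereas $\widehat\theta_n$ depends on the location of an optimizer. To pass from one to the other we localize the supremum around an arbitrary Lipschitz function, and we prove that its limit is differentiable and strictly decreasing in the slope. In the plane, only the scales between $n^{-1/2}$ and $n^{-1/4}$ survive the localization, and this enters the constant.

\section{Notation and assumptions on the smooth semi parametric model}

\subsection{Constraints}

The compact set $K$ is the closure of its interior, and $\lambda\{x:\dist(x,\partial K)\leq h\}=O(h)$ as $h\to0$. Convex bodies and closures of bounded Lipschitz domains qualify. The set $\Theta\subset\R^d$ is compact, and
\begin{equation}
g:K\times\Theta\to\R^l\ \text{ is continuous.}\tag{G1}
\end{equation}
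Let $\cM_\theta$ be the set of laws $Q$ on $K$ with $Qg(\cdot,\theta)=0$. As in \cite{BM} we assume
\begin{equation}
\cM_\theta\cap\cM_{\theta'}=\emptyset\quad\text{for }\theta\neq\theta'.\tag{M1}
\end{equation}
These assumptions hold throughout. For the limit law we also need the usual regularity of the moment equation at the true value $\theta_0$.

\medskip
\noindent(G3) We have $l=d$, $P_0\in\cM_{\theta_0}$, and $\theta_0$ is interior to $\Theta$. The derivative $\partial_\theta g$ exists and is jointly continuous for $x\in K$ and $\theta$ near $\theta_0$. The matrix $G:=P_0\partial_\theta g(\cdot,\theta_0)$ is invertible, and $\psi:=-G^{-1}g(\cdot,\theta_0)$ is Lipschitz.

\medskip
In \cite{BM} it is assumed that $l\leq d$. If $G$ has rank $l$, then (M1) and the implicit function theorem exclude $l<d$.

\subsection{Smoothness}

Let $\cL$ be the set of $1$-Lipschitz functions on $\R^m$, and put $W_1(P,Q):=\sup_{w\in\cL}(P-Q)w$. Lipschitz functions on $K$ are extended to $\R^m$ with the same constant, except densities, which are extended by zero. Define
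\[
E_M:=\{q:\ q\text{ is a probability density on }K,\ \Lip(q^\alpha)\leq M\text{ on }K\}.
\]
Each $q\in E_M$ is at most $1/\lambda(K)$ somewhere. Hence $E_M$ is uniformly bounded, and it is compact for the sup norm. It is the largest class of densities allowed by conditions (E1) and (E2) of \cite{BM}.

Let $E$ be a closed subset of $E_M$. The smooth model $\cM_E:=E\cap\bigcup_\theta\cM_\theta$ is assumed to be nonempty. For the limit law we assume that $p_0$ is an interior point:

\medskip
\noindent(E3) The function $u_0:=p_0^\alpha$ has Lipschitz constant $M_0<M$ on $K$, and $E$ contains a neighborhood of $p_0$ in $E_M$ for the sup norm.

\medskip
This covers $E=E_M$, possibly with additional upper and lower bounds which $p_0$ satisfies strictly.

\subsection{The estimator and root-$n$ adequacy}

The estimator $(\widehat\theta_n,\widehat q_n)$ is any measurable minimizer of $R_\alpha(Q,P_n)$ over
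\[
\mathcal C:=\{(\theta,q)\in\Theta\times E:\ Q\in\cM_\theta\}.
\]
This is the two step estimator of \cite{BM}. The set $\mathcal C$ is compact and the criterion is continuous, so a minimizer exists. We strengthen the statistical requirement in their notion of adequacy.

\begin{definition}
The divergence $D_\alpha$ and the model $\cM_E$ are root-$n$ adequate if $\sqrt n(\widehat\theta_n-\theta_0)$ is bounded in probability for every $P_0$ satisfying (G3) and (E3).
\end{definition}

Below, $\nu_n:=P_n-P_0$, $\|\cdot\|_{P_0}$ is the norm of $L^2(P_0)$, and $|T|:=\lambda(T)$. The positive constants $c,C$ do not depend on the sample size.

\section{Projection: characterization and first bounds}

We first drop the moment conditions and project on $E_M$. The constraint that $q$ has mass one turns out to hold automatically.

\begin{proposition}\label{proj}
For every law $P$ on $K$, $R_\alpha(\cdot,P)$ has a unique minimizer $q$ on $E_M$, and
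\begin{equation}\label{VI}
(P-Q)(w-q^\alpha)\leq0\quad\text{for all }w\in M\cL .
\end{equation}
\end{proposition}

\begin{proof}
Minimize $\int_K w_+^{1+1/\alpha}-(1+1/\alpha)Pw$ over all $M$-Lipschitz $w$ on $K$. Their oscillation is bounded, so the functional is coercive, and a minimizer $u$ exists by the Arzel\`a--Ascoli theorem. Replacing $u$ by $u_+$, we may assume $u\geq0$. Differentiation along the segment from $u$ to $w$ gives \eqref{VI} with $q=u^{1/\alpha}$. The choices $w=u\pm1$ give $\int_K q=1$. So $q$ belongs to $E_M$ and minimizes $R_\alpha(\cdot,P)$ there. The functional is strictly convex on nonnegative functions, which gives uniqueness.
\end{proof}

Assume (E3) in the rest of this section. Let $q_n$ be the projection of $P_n$ on $E_M$, let $u_n:=q_n^\alpha$, and put
\[
\Delta_n:=\int_K(q_n-p_0)(u_n-u_0).
\]
The map $s\mapsto s^{1/\alpha}$ is increasing and Lipschitz on bounded subsets of $[0,\infty)$, and $|s^{1/\alpha}-t^{1/\alpha}|\geq t^{1/\alpha-1}|s-t|$. Since $p_0^{1-\alpha}\geq cp_0$, it follows that
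\begin{equation}\label{coer}
\Delta_n\geq c\|q_n-p_0\|_{L^2(K)}^2+c\|u_n-u_0\|_{P_0}^2 .
\end{equation}
Inequality \eqref{VI} can be rewritten as
\begin{equation}\label{basic}
(Q_n-P_0)(w-u_0)\geq\Delta_n+\nu_n(w)-\nu_n(u_n),\qquad w\in M\cL .
\end{equation}
Taking $w=u_0+(M-M_0)f$ and optimizing over $f\in\cL$ yields
\begin{equation}\label{basic2}
(M-M_0)W_1(P_n,Q_n)+\Delta_n\leq\nu_n(u_n-u_0).
\end{equation}

We bound the right side by the classical dyadic argument \cite{Dudley}. The \emph{cells} of generation $k$ are the dyadic cubes of side $2^{-k}$ if $m\neq2$. If $m=2$ they are the triangles obtained by cutting each such square along its diagonal of direction $(1,1)$. Only cells meeting $K$ are considered. Let $\Pi_k$ be the conditional expectation under $P_0$ given generation $k$, and let $\zeta_k^2:=\sum_T\nu_n(T)^2/P_0(T)$, the sum running over the cells of that generation with $P_0(T)>0$. For $w\in\cL$ we have $|w-\Pi_kw|\leq C2^{-k}$ on these cells. Together with the Cauchy--Schwarz inequality this gives
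\begin{equation}\label{chain}
\begin{gathered}
\EE\zeta_k^2\leq C2^{km}/n,\qquad |\nu_n(\Pi_kv)|\leq\zeta_k\|v\|_{P_0},\\
\sup_{w\in\cL}|\nu_n(\Pi_kw-\Pi_{k-1}w)|\leq C2^{-k}\zeta_k ,
\end{gathered}
\end{equation}
where $k\geq0$ and $\Pi_{-1}w:=P_0w$.

\begin{lemma}\label{rates}
If $m=1$, then $W_1(P_n,Q_n)+\Delta_n=O_P(n^{-2/3})$. If $m\geq2$, then $\Delta_n=O_P(n^{-1/m}\log n)$.
\end{lemma}

\begin{proof}
Let $m=1$. By \eqref{chain} and \eqref{coer}, for every integer $a\geq 0$,
\[
\nu_n(u_n-u_0)\leq\tfrac12\Delta_n+C\zeta_a^2+C\sum_{k>a}2^{-k}\zeta_k .
\]
For $2^a\asymp n^{1/3}$ the last two terms have expectation $O(n^{-2/3})$. Let $m\geq2$. Then $\nu_n(u_n-u_0)\leq C\sum_{k\leq a}2^{-k}\zeta_k+C2^{-a}$, and we take $2^a\asymp n^{1/m}$. In both cases \eqref{basic2} concludes.
\end{proof}

\section{Fitting the noise under a slope constraint}

Let $m\geq2$. To use \eqref{basic} we must know how large $\nu_n(w)$ can be when $w\in\cL$ stays close to a given function. We begin with an affine function and a uniform sample.

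Let $T_0$ be the centered unit cube if $m\geq3$, and a right isosceles triangle of area one if $m=2$, so that every cell has the form $x_0\pm sT_0$. Let $Y_1,\dots,Y_N$ be i.i.d.\ uniform on $T_0$, and put
\[
\gamma_N(w):=\sum_{i=1}^Nw(Y_i)-N\int_{T_0}w,\qquad
a_N:=\begin{cases}\sqrt{2N\log N},&m=2,\\ N^{1-1/m},&m\geq3,\end{cases}
\]
with $a_0:=0$. For $|\xi|<1$ and $j\in\R^m$ define
\begin{align*}
U_N(\xi)&:=\EE\sup\{\gamma_N(v):\ v\text{ Lipschitz},\ v=0\text{ on }\partial T_0,\ |\xi+\nabla v|\leq1\text{ a.e.}\},\\
U_N^*(j)&:=\EE\sup_{w\in\cL}\Big\{\gamma_N(w)+a_N\int_{T_0}j\cdot\nabla w\Big\}.
\end{align*}

\begin{proposition}\label{cell}
There is a bounded, radial, concave $C^1$ function $\Phi$ on the open unit ball such that, locally uniformly,
\[
\frac{U_N(\xi)}{a_N}\to\Phi(\xi),\qquad
\frac{U_N^*(j)}{a_N}\to H(j):=\sup_{|\xi|<1}\{\Phi(\xi)+j\cdot\xi\}.
\]
For some $c_m>0$,
\begin{equation}\label{strict}
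\xi\cdot\nabla\Phi(\xi)\leq-c_m|\xi|^2 .
\end{equation}
If $m=2$, then $\Phi=\phi/\sqrt{8\pi}$, where $\phi$ is the unique positive radial concave classical solution of \eqref{MA}.
\end{proposition}

For a function $u$ with $\Lip(u)<1$ set
\[
J(u):=\int_Kp_0^{1-1/m}\,\Phi(\nabla u).
\]
The next result says that $J$ describes the empirical process on two neighborhoods of $u$. The larger one will contain the estimator. The smaller one is so narrow that moving inside it costs nothing in \eqref{basic}.

\begin{proposition}\label{local}
Let $p_0\in E_M$, $\Lip(u)<1$ and $\delta_n:=n^{-1/(2m)}\log n$. There is a sequence $\varepsilon_n=o(r_n^{1/2})$ such that
\begin{align*}
Z_n^-(u)&:=\sup\{\nu_n(w):\ w\in\cL,\ \|w-u\|_\infty\leq\varepsilon_n\},\\
Z_n^+(u)&:=\sup\{\nu_n(w):\ w\in\cL,\ \|w-u\|_{P_0}\leq\delta_n\}
\end{align*}
both satisfy $Z_n^\pm(u)/r_n\to J(u)$ in probability.
\end{proposition}

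Both propositions are proved in the Appendix.

\section{Asymptotic properties}

\subsection{Consistency}

We first record that consistency needs neither condition (M2) nor condition (M4) of \cite{BM}. This matters here, because (M4), applied with $\theta=\theta'$, allows only one density in each smooth submodel.

\begin{theorem}\label{cons}
Suppose that every minimizer of $R_\alpha(\cdot,P_0)$ on $\cM_E$ lies in $\cM_{\theta_0}$, as is the case under (M3) of \cite{BM}. Then $\widehat\theta_n\to\theta_0$ a.s. If $P_0\in E\cap\cM_{\theta_0}$, then this hypothesis holds and $\|\widehat q_n-p_0\|_\infty\to0$ a.s.
\end{theorem}

\begin{proof}
On $E_M$ we have $|R_\alpha(Q,P_n)-R_\alpha(Q,P_0)|\leq(1+1/\alpha)MW_1(P_n,P_0)$, which tends to $0$ a.s. So every limit point $(\theta,q)$ of the estimator in the compact set $\mathcal C$ minimizes $R_\alpha(\cdot,P_0)$. Then $Q\in\cM_\theta\cap\cM_{\theta_0}$, and $\theta=\theta_0$ by (M1). If $P_0\in\cM_E$, it is the only minimizer, since $D_\alpha$ is a divergence.
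\end{proof}

\subsection{The limit law of the estimate}

\begin{theorem}\label{main}
Assume (G3) and (E3).

(i) If $m=1$, then $\widehat\theta_n-\theta_0=P_n\psi+o_P(n^{-1/2})$. Hence $\sqrt n(\widehat\theta_n-\theta_0)$ converges in law to $N(0,P_0\psi\psi^T)$. Moreover $W_1(\widehat Q_n,P_n)=O_P(n^{-2/3})$.

(ii) If $m\geq2$, then $(\widehat\theta_n-\theta_0)/r_n$ converges in probability to the vector $b$ in \eqref{intro}. Moreover, for every Lipschitz function $f$,
\begin{equation}\label{bias}
\frac{\widehat Q_nf-P_0f}{r_n}\ \overset{P}{\longrightarrow}\ 
b(f):=\int_Kp_0^{1-1/m}\,\nabla f\cdot\nabla\Phi\Big(\frac{\nabla u_0}{M}\Big).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{rates}, \eqref{coer} and the compactness of $E_M$, we have $\|q_n-p_0\|_\infty\to0$ in probability. By the implicit function theorem, every $q$ uniformly close to $p_0$ satisfies $Qg(\cdot,\theta)=0$ for some $\theta$ close to $\theta_0$. So $Q_n\in\cM_E$ with probability tending to one, and then $\widehat q_n=q_n$ by Proposition \ref{proj}. Expanding $Q_ng(\cdot,\widehat\theta_n)=0$ around $\theta_0$ and using Theorem \ref{cons}, we get
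\[
\widehat\theta_n-\theta_0=(I+o_P(1))\,Q_n\psi .
\]
Part (i) now follows from Lemma \ref{rates}. Since $P_0\psi=0$, part (ii) will follow from \eqref{bias} for $Q_n$.

Fix $t\neq0$ so small that $u^t:=(u_0+tf)/M$ has Lipschitz constant less than one. Let $w_n$ attain $Z_n^-(u^t)$, and write $Mw_n=u_0+tf+e_n$, so that $|e_n|\leq M\varepsilon_n$. By \eqref{coer},
\[
(Q_n-P_0)e_n\leq\Delta_n+C\varepsilon_n^2 .
\]
By Lemma \ref{rates} and \eqref{coer}, $\|u_n-u_0\|_{P_0}=o_P(\delta_n)$. Thus $\nu_n(u_n)\leq MZ_n^+(u^0)$ with probability tending to one. On that event, \eqref{basic} with $w=Mw_n$ gives
\[
t(Q_n-P_0)f\geq MZ_n^-(u^t)-MZ_n^+(u^0)-C\varepsilon_n^2 .
\]
By Proposition \ref{local},
\[
t\,\frac{(Q_n-P_0)f}{r_n}\geq M\{J(u^t)-J(u^0)\}-o_P(1).
\]
This holds for both signs of $t$. Since $\Phi$ is $C^1$, the quotient $M\{J(u^t)-J(u^0)\}/t$ tends to $b(f)$ as $t\to0$. This proves \eqref{bias}.
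\end{proof}

\begin{remark}
Let $s$ be Lipschitz, with $P_0s=0$ and compact support in $\{p_0>0\}$. Under (G3) and (E3), the density $p_0(1+ts)$ belongs to $\cM_E$ for small $t$. Such scores are dense among the centered elements of $L^2(P_0)$. So $\psi$ is the efficient influence function \cite[Chapter 25]{vdV}, and the estimator is efficient in (i) for every $\alpha$.
\end{remark}

\begin{corollary}\label{cor}
Let $m\geq2$, assume (E3), and suppose that $\nabla p_0\neq0$ on a subset of $K$ of positive measure. Then there is a monomial $f$ such that $b\neq0$ in the model $g(x,\theta)=f(x)-\theta$. Consequently, for any $K$, $\alpha$ and $M$, the divergence $D_\alpha$ and the model $\cM_{E_M}$ are root-$n$ adequate for all moment functions $g$ if and only if $m=1$.
\end{corollary}

\begin{proof}
By \eqref{strict}, $b(u_0)\leq-(c_m/M)\int_Kp_0^{1-1/m}|\nabla u_0|^2<0$. The linear form $b(f)$ is bounded by $C\|\nabla f\|_{L^1(K)}$. In this seminorm $u_0$ is a limit of smooth functions, hence of polynomials. So $b(f)\neq0$ for some monomial. Conditions (G1), (M1) and (G3) hold for $g=f-\theta$ with $\Theta$ a large interval, and $\sqrt n\,r_n\to\infty$. Finally, a small affine perturbation of the uniform density satisfies the hypotheses on $p_0$.
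\end{proof}

\section{Estimating a mean}

Take $K=[0,1]^m$, $\Theta=[0,1]$, $E=E_M$, and $g(x,\theta)=x_1-\theta$. Suppose that $p_0$ satisfies (E3), and is nondecreasing and not constant in $x_1$. Since $\Phi$ is radial, \eqref{strict} shows that $\nabla\Phi(\xi)$ is a negative multiple of $\xi$. Hence $b<0$ for all $m\geq2$, and the mean is underestimated. Any interval centered at $\widehat\theta_n$ with length $O_P(n^{-1/2})$ has coverage tending to zero. The sample mean is root-$n$ consistent, so the loss is due to the procedure and not to the model.

For instance, let $m=2$, $\alpha=1$ and $p_0(x)=1+a(x_1-\frac12)$ with $0<a<\min(M,2)$. Writing $\phi'$ for the radial derivative of $\phi$, we obtain
\[
\sqrt{\frac{n}{\log n}}\,(\widehat\theta_n-\theta_0)\ \overset{P}{\longrightarrow}\ 
\frac{\phi'(a/M)}{3a\sqrt{2\pi}}\Big\{\Big(1+\frac a2\Big)^{3/2}-\Big(1-\frac a2\Big)^{3/2}\Big\}<0 .
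\]

\section{Conclusion}

In smooth moment constrained models with Lipschitz densities, the power divergences give consistent estimators in every dimension. Efficiency holds on the line. In dimension two and higher the leading error is the deterministic term $r_nb$, and no fixed choice of $\alpha$ or $M$ removes it for all moments. In particular, the centered Gaussian limit at rate $\sqrt n$ of classical semiparametric theory fails in general for $m\geq2$.

Some questions are not settled here. For $m\geq3$ the function $\Phi$ is given by the variational formula \eqref{Phi}, and we have no closed form. The fluctuations of $\widehat\theta_n$ around its bias are not identified, so when $b=0$ we only obtain an error $o_P(r_n)$. The limit law for densities with $\Lip(p_0^\alpha)=M$ also remains open.

\section{Appendix}

For Proposition \ref{cell} we construct, in each dimension, a bounded radial concave function $\Phi$ on the closed unit ball, and we prove
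\begin{equation}\label{two}
\liminf_N\frac{U_N(\xi)}{a_N}\geq\Phi(\xi)\quad(|\xi|<1),\qquad
\limsup_N\frac{U_N^*(j)}{a_N}\leq H(j).
\end{equation}
By concavity, the supremum defining $H$ may be taken over the closed ball. The choice $w=\xi\cdot x+v$ shows that $U_N(\xi)+a_Nj\cdot\xi\leq U_N^*(j)$. Also $\Phi(\xi)=H(j)-j\cdot\xi$ when $-j$ is a supergradient of $\Phi$ at $\xi$. Hence \eqref{two} implies both limits in the proposition. They are locally uniform because $U_N$ is concave and $U_N^*$ is convex. So it suffices to prove \eqref{two}, the differentiability of $\Phi$, and \eqref{strict}.

\subsection{Proof of Proposition \ref{cell} for $m\geq3$}

\subsubsection*{Step 1: a stationary flux}
Let $\mu$ be a Poisson process of unit intensity on $\R^m$. Let $k(x):=-x/(\sigma_m|x|^m)$, where $\sigma_m$ is the area of the unit sphere. Then $w(y)=\int k(x-y)\cdot\nabla w(x)\,dx$ for Lipschitz $w$ with compact support. For a Borel set $O$ put
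\[
S_O(x):=\int_Ok(x-y)\,(\mu-\lambda)(dy),\qquad S:=S_{\R^m}.
\]
The part $|x-y|\leq1$ of the integral is defined in $L^1$. The remaining part is defined in $L^2$, because $m\geq3$. Bounding the two parts in these norms gives
\begin{equation}\label{S}
\EE|S_O(x)|\leq C(1+\dist(x,O))^{1-m/2}.
\end{equation}
The field $S$ is stationary, integrable and centered. For bounded $O$, Fubini's theorem gives
\begin{equation}\label{div}
\int_Ow\,d(\mu-\lambda)=\int S_O\cdot\nabla w
\end{equation}
for all Lipschitz $w$ with compact support. By \eqref{S}, this also holds a.s.\ for $O=\R^m$, simultaneously for all such $w$.

Let $L:=N^{1/m}$, $T_L:=LT_0$ and $\gamma^L:=\sum_i\delta_{LY_i}-\lambda|_{T_L}$. The dilation $w^L(x):=Lw(x/L)$ preserves slopes, and $\gamma_N(w)/a_N=\gamma^L(w^L)/N$. Couple the points $LY_i$ with $\mu$ so that the two configurations in $T_L$ differ by $|\mu(T_L)-N|$ points. We claim that
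\begin{equation}\label{flux}
\EE\sup_{w\in\cL}\Big|\gamma^L(w)-\int_{T_L}S\cdot\nabla w\Big|=o(N).
\end{equation}
We may assume $w(0)=0$. Replacing the points $LY_i$ by those of $\mu$ then costs at most $CL\sqrt N=o(N)$. Modify $w$ outside $T_L$ so that it is $C$-Lipschitz and supported in $T_{3L}$. By \eqref{div} with $O=T_L$ and by \eqref{S}, the remaining error is at most
\[
C\int_{T_{3L}}\EE|S_{T_L}-S1_{T_L}|\leq C\int_{T_{3L}}(1+\dist(x,\partial T_L))^{1-m/2}dx=o(N).
\]

\subsubsection*{Step 2: proof of \eqref{two}}
A stationary field is a field of the form $F(\mu;x)=F(\mu-x;0)$, and we identify it with its value at $0$. Let $\cG$ be the set of stationary vector fields with $|F|\leq1$ which are a.s.\ curl free in the sense of distributions. Each is the gradient of a $1$-Lipschitz function with stationary increments. The set $\cG$ is convex and weak-$*$ compact in $L^\infty$. For $|\xi|\leq1$ define
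\begin{equation}\label{Phi}
\Phi(\xi):=\max\{\EE[S\cdot F]:\ F\in\cG,\ \EE F=\xi\}.
\end{equation}
This function is bounded and concave. It is radial because the law of $\mu$ is invariant under rotations.

Let $|\xi|<1$, let $F$ attain \eqref{Phi}, and define $v$ by $\nabla v=F-\xi$ and $v(0)=0$. By the ergodic theorem, $\nabla v(L\,\cdot)\to0$ weakly in $L^2_{loc}$ a.s. By the Arzel\`a--Ascoli theorem, $\sup_{T_L}|v|=o(L)$ a.s. Truncate $v$ from above and from below by $\pm(1-|\xi|)\dist(\cdot,\partial T_L)$. The resulting function $v'$ vanishes on $\partial T_L$, satisfies $|\xi+\nabla v'|\leq1$, and equals $v$ outside a boundary layer of volume $o(N)$. The variables $S(x)$ are integrable and have a common law, so
\[
N^{-1}\EE\int_{T_L}S\cdot\nabla v'\to\EE[S\cdot(F-\xi)]=\Phi(\xi).
\]
With \eqref{flux}, this gives the first half of \eqref{two}.

For the second half, choose measurably a function $w(\mu;\cdot)\in\cL$ which maximizes $\int_{T_L}(S+j)\cdot\nabla w$ up to an error $1$. Define the stationary field
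\[
F_N(\mu;x):=\frac1N\int1_{T_L}(x-y)\,\nabla w(\mu-y;x-y)\,dy .
\]
Then $|F_N|\leq1$, and by stationarity
\[
\EE[(S+j)\cdot F_N]=N^{-1}\EE\int_{T_L}(S+j)\cdot\nabla w .
\]
Test the curl of $F_N$ against a fixed smooth function with compact support. Only those $y$ for which $y+\partial T_L$ meets the support contribute, so the result is $O(1/L)$ uniformly in $\mu$. Hence every weak-$*$ limit point $F$ of $(F_N)$ lies in $\cG$. It satisfies $\EE[(S+j)\cdot F]\leq\Phi(\EE F)+j\cdot\EE F\leq H(j)$. With \eqref{flux}, this completes the proof of \eqref{two}.

\subsubsection*{Step 3: differentiability}
Let $z$ be a stationary scalar field such that $z$ and $\nabla z$ are bounded by a constant, and such that $z\geq0$ at the points of $\mu$. Then $\EE\nabla z=0$ and
\begin{equation}\label{palm}
\EE[S\cdot\nabla z]\geq-\EE z .
\end{equation}
To see \eqref{palm}, apply \eqref{div} with $O=\R^m$ to $z\chi(\cdot/L)$, where $\chi\geq0$ is a smooth bump function. Take expectations, divide by $L^m$, and let $L\to\infty$.

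Fix $|\xi|<1$, take $F$ and $v$ as in the first part of Step 2, and put $u(x):=\xi\cdot x+v(x)$. If $y\neq0$ and $u(y)=|y|$, then $u$ has slope one along $[0,y]$. By stationarity and Rademacher's theorem, $u$ is a.s.\ differentiable at $0$, and then $y/|y|=\nabla u(0)$. Almost surely, no half line from $0$ contains two points of $\mu$. So at most one point $y$ of $\mu$ satisfies $u(y)=|y|$. Call it $y^*$, and put $y^*:=0$ if there is none. We show that $\nabla\Phi(\xi)=-\EE y^*$.

Let $v_R(x)$ be the average of $v$ over the ball with center $x$ and radius $R$, so that $|v-v_R|\leq2R$. Fix a unit vector $e$. Put $\kappa:=2/(1-|\xi|)$, $C_R:=4\kappa R$, and
\[
w(x):=e\cdot x-\kappa\{v_R(x)-v_R(0)\},\qquad u_t:=u+tw\quad(0<t<1/\kappa).
\]
Up to a constant, $u_t=(1-t\kappa)u+t(\kappa\xi+e)\cdot x+t\kappa(v-v_R)$. Therefore
\begin{equation}\label{long}
u_t(y)-u_t(x)-|y-x|\leq t(C_R-|y-x|).
\end{equation}
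For $B>0$ define
\[
z_t(x):=\sup_y\big\{u_t(y)-u_t(x)-|y-x|-tB1_{\{y\notin\mu\}}\big\}.
\]
This field is stationary, satisfies $-tB\leq z_t\leq tC_R$, and is nonnegative on $\mu$. The function $u_t+z_t$ is $1$-Lipschitz. Its gradient lies in $\cG$ and has mean $\xi+te$. By \eqref{Phi} and \eqref{palm},
\[
\frac{\Phi(\xi+te)-\Phi(\xi)}t\geq-\kappa\EE[S\cdot\nabla v_R]-\frac{\EE z_t(0)}t .
\]

Consider the supremum defining $z_t(0)/t$. By \eqref{long}, the points with $y\notin\mu$ or $|y|\geq B$ contribute at most $C_R-B$. Each of the finitely many other points contributes $(u(y)-|y|)/t+w(y)$, which tends to $-\infty$ as $t\downarrow0$ unless $y=y^*$. Thus
\[
\limsup_{t\downarrow0}z_t(0)/t\leq\max\{w(y^*),C_R-B\}.
\]
Moreover $w(y^*)\leq C_R-|y^*|$, by \eqref{long}. We apply Fatou's lemma, and then let $B\to\infty$ by monotone convergence. This gives, for the one-sided directional derivative,
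\[
\Phi'(\xi;e)\geq-\kappa\EE[S\cdot\nabla v_R]-\EE w(y^*).
\]
The left side is finite, so $\EE|y^*|<\infty$.

Now let $R\to\infty$. We have $|\nabla v_R|\leq2$, and $\nabla v_R\to0$ locally uniformly a.s.\ by the ergodic theorem. Dominated convergence gives $\Phi'(\xi;e)\geq-e\cdot\EE y^*$ for every $e$. Concavity gives $\Phi'(\xi;e)+\Phi'(\xi;-e)\leq0$, so equality holds for every $e$. Hence $\Phi$ is differentiable in the open ball, and being concave it is $C^1$.

\subsubsection*{Step 4: proof of \eqref{strict}}
Put $\rho:=N^{-1/m}=a_N/N$. Let $\pi(dx,dy)$ be an optimal coupling for $W_1$ between the uniform law on $T_0$ and the empirical law of the $Y_i$. By Kantorovich duality and Step 2,
\[
\rho^{-1}\EE\int|y-x|\,d\pi=U_N^*(0)/a_N\to H(0)=\Phi(0).
\]
Since $\pi(|y-x|\leq s)\leq CNs^m$, we also have $\int|y-x|^{-1}d\pi\leq C/\rho$.

Let $v_\pm$ be admissible for $U_N(\pm\xi)$, extended by zero, and let $w_\pm:=\pm\xi\cdot x+v_\pm\in\cL$. Fix $j\in\R^m$. Since $v_\pm$ vanishes on $\partial T_0$, a translation by $\pm\rho j$ changes its integral over $T_0$ by $O(\rho^2)$. Hence
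\[
\frac{\gamma_N(w_\pm)}N+\rho\,\xi\cdot j+O(\rho^2)
=\int\{w_\pm(y)-w_\pm(x\mp\rho j)\}\,d\pi\leq\int|y-x\pm\rho j|\,d\pi .
\]
Add the two inequalities and use $|x+y|+|x-y|\leq2|x|+|y|^2/|x|$. Then optimize over $v_\pm$, take expectations, divide by $2\rho$, and let $N\to\infty$. We obtain
\[
\Phi(\xi)+\xi\cdot j\leq\Phi(0)+C|j|^2 ,
\]
where $C$ depends only on $m$. The choice $j=\xi/(2C)$ and concavity give $\xi\cdot\nabla\Phi(\xi)\leq\Phi(\xi)-\Phi(0)\leq-|\xi|^2/(4C)$. \qed

\subsection{Proof of Proposition \ref{cell} for $m=2$}

\subsubsection*{Step 1: the function $\phi$}
Consider the equation
\[
F'(s)=-\frac12\Big(\int_0^1F(ts)^{-2}dt\Big)^{1/2},\qquad F(0)=1 .
\]
It has a unique local solution by the contraction principle. By induction this solution is smooth up to $s=0$. It extends as long as $F>0$, and $F'\leq-1/2$, so $F$ reaches $0$ at a finite $s_*$. Put $\phi(\xi):=s_*^{-1/2}F(s_*|\xi|^2)$.

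With $r=|\xi|$ and $y:=-d\phi/dr$, the equation becomes $yy'=r/\phi^2$, $y(0)=0$. The eigenvalues of $-D^2\phi$ are $y'$ and $y/r$, so \eqref{MA} holds and $-D^2\phi$ is positive definite. Conversely, every positive radial concave solution of \eqref{MA} rescales to $F$, which gives uniqueness. We have $y\geq r/\phi(0)$, which is \eqref{strict} for $\Phi:=\phi/\sqrt{8\pi}$. Finally $(y^3)'=3r(1/\phi)'$. So $y\asymp\phi^{-1/3}$ and $y'\asymp\phi^{-5/3}$ as $r\to1$, and both tend to infinity.

For $t>0$ put
\[
V(t,\xi):=\sqrt t\,\phi(\xi),\qquad W(t,j):=\sup_{|\xi|<1}\{V(t,\xi)+j\cdot\xi\}\geq|j| .
\]
By the above, $-\nabla\phi$ is a diffeomorphism from the open disk onto $\R^2$. So $W$ is smooth, with $D^2W=(-D^2V)^{-1}$ and $\partial_tW=\partial_tV$, the right sides being taken at the maximizing $\xi$. Consequently
\begin{equation}\label{HJB}
\partial_tV=\frac1{2\sqrt{\det D^2V}},\qquad \partial_tW=\frac12\sqrt{\det D^2W},
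\end{equation}
and both lie between $0$ and $\phi(0)/(2\sqrt t)$. Also $D^2W(t,j)\to0$ as $|j|\to\infty$, uniformly for $t$ in compact subsets of $(0,\infty)$.

\subsubsection*{Step 2: one subdivision}
Let $\Lambda\geq2$ be an integer. Lines parallel to the sides cut a triangle $T=x_0\pm sT_0$ into $\Lambda^2$ congruent triangles of the same form, which we call its children. A bar denotes averaging over each child. Let $\cV_T$ be the space of functions on $T$ which are constant on each child and have mean zero. Let $(e_i)$ be an orthonormal basis of $\cV_T$ in $L^2(T)$.

\begin{lemma}\label{fem}
Let $\cA$ be a compact set of symmetric positive definite matrices, and let $\delta>0$. For all large $\Lambda$, all $T$ and all $A\in\cA$, there are linear maps $f\mapsto v_f$ and $f\mapsto\tau_f$ on $\cV_T$ with the following properties.

(a) The function $v_f$ is continuous, affine on each child and zero on $\partial T$, and $\int_T\nabla v_f\cdot A\nabla v_f=\int_Tfv_f$.

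(b) The field $\tau_f$ satisfies $\int_T\tau_f\cdot\nabla w=\int_Tfw$ for all Lipschitz $w$.

(c) With $\ell_A:=\log\Lambda/(2\pi\sqrt{\det A})$ and $C_\cA$ depending only on $\cA$,
\begin{gather*}
\sum_i\int_Te_iv_{e_i}\geq(1-\delta)\ell_A|T|,\qquad
\sum_i\int_T\bar\tau_{e_i}\cdot A^{-1}\bar\tau_{e_i}\leq(1+\delta)\ell_A|T|,\\
\sum_i\int_T|\tau_{e_i}-\bar\tau_{e_i}|^2\leq C_\cA|T| .
\end{gather*}

(d) Pointwise, $|T|^{-1/2}|v_f|+|\nabla v_f|+|\bar\tau_f|\leq C_{\cA,\Lambda}\|f\|_{L^2(T)}$.
\end{lemma}

\begin{proof}
By scaling we take $T=T_0$. We use three classical facts about the operator $-\operatorname{div}A\nabla$.
\begin{itemize}
\item On a convex polygon, the Dirichlet and the Neumann solutions $z$ with right side $f$ satisfy $\|D^2z\|_2\leq C_\cA\|f\|_2$. This follows from the case of the Laplacian \cite[Chapters 3 and 4]{Grisvard} by a linear change of variables.
\item The piecewise affine interpolant $Iz$ satisfies $\|\nabla(z-Iz)\|_2\leq C\Lambda^{-1}\|D^2z\|_2$ \cite[Chapter 3]{Ciarlet}.
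\item For both boundary conditions, the positive eigenvalues obey Weyl's law $\lambda_i\sim4\pi\sqrt{\det A}\;i$ \cite[Chapter VI]{CH}.
\end{itemize}
The eigenvalues are monotone and homogeneous in $A$, so Weyl's law is uniform on $\cA$. Thus $\sum_{i<\Lambda^2}1/\lambda_i\sim\ell_A$ uniformly on $\cA$.

Put $\tau_f:=A\nabla z$, where $z$ is the Neumann solution. Then (b) holds. The Poincar\'e inequality on the children gives $\|\tau_f-\bar\tau_f\|_2\leq C_\cA\Lambda^{-1}\|f\|_2$, and hence the third bound in (c). By Jensen's inequality, $\int\bar\tau_f\cdot A^{-1}\bar\tau_f\leq\int fz$. The trace of the Neumann solution operator on the $(\Lambda^2-1)$-dimensional space $\cV_T$ is at most $\sum_{i<\Lambda^2}1/\lambda_i$. This gives the second bound.

Let $\Gamma$ be the Dirichlet solution operator. Let $v_f$ be the projection of $\Gamma f$, for the energy $\int\nabla v\cdot A\nabla v$, on the continuous piecewise affine functions vanishing on $\partial T$. Then (a) holds. The quantity $\int f(\Gamma f-v_f)$ is the energy of $\Gamma f-v_f$, so it is at most $C_\cA\Lambda^{-2}\|f\|_2^2$. Let $\chi_i$ be the normalized Dirichlet eigenfunctions. By the Poincar\'e inequality, the projection of $\chi_i$ on $\cV_T$ has squared norm at least $1-C_\cA\Lambda^{-2}\lambda_i-(\int\chi_i)^2$. Since $\sum_i(\int\chi_i)^2\leq1$,
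\[
\sum_i\int e_iv_{e_i}\geq\sum_i\int e_i\Gamma e_i-C_\cA\geq\sum_{i<\Lambda^2}\frac1{\lambda_i}-C'_\cA .
\]
This gives the first bound. Property (d) follows from the energy bounds and the equivalence of norms in finite dimension.
\end{proof}

\subsubsection*{Step 3: the noise, level by level}
Subdivide $T_0$ repeatedly, so that the triangles of level $k$ have area $\Lambda^{-2k}$. Put
\[
k_*:=\Big\lfloor\frac{\log N}{2\log\Lambda}\Big\rfloor,\qquad
\beta^2:=\frac{k_*\log\Lambda}{2\pi},\qquad t_k:=1-\frac k{k_*}.
\]
For fixed $\Lambda$ we have
\begin{equation}\label{norm}
\ell_A=\frac{\beta^2}{k_*\sqrt{\det A}},\qquad \frac{a_N}{\beta\sqrt N}\to\sqrt{8\pi}.
\end{equation}
Let $\vartheta_T$ be the number of points in $T$ divided by $N|T|$. Let $\rho_k$ be the step function equal to $\vartheta_T$ on each triangle $T$ of level $k$, and let $\cF_k$ be the finite $\sigma$-field which it generates. Put $f_k:=\sqrt N(\rho_{k+1}-\rho_k)$.

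Given $\cF_k$, the points are independent and uniform in their triangles. So on a triangle $T$ of level $k<k_*$, the function $f_k$ is a conditionally centered element of $\cV_T$, with conditional covariance $\vartheta_T$ times the identity. Put $\eta_T:=\|f_k\|_{L^2(T)}$. Each child of $T$ has expected count at least one, so the moments of the binomial law give
\begin{equation}\label{mom}
\EE\vartheta_T=1,\qquad \EE(\vartheta_T-1)^2\leq\frac1{N|T|}\leq\Lambda^{2(k-k_*)},\qquad \EE\eta_T^4\leq C_\Lambda .
\end{equation}
In particular, the bounds on $\EE|\vartheta_T-1|$ have a bounded sum over the levels.

In the next two steps we fix a small $\delta>0$, then $\cA$, then $\Lambda$, and we let $N\to\infty$. The constants in $O(\cdot)$ may depend on $\delta$, $\cA$ and $\Lambda$. Note that $k_*\asymp\beta^2$.

\subsubsection*{Step 4: the lower bound}
Let $|\xi|<1-\delta$ and
\[
\cA:=\{-D^2V(t,\xi'):\ \delta\leq t\leq1,\ |\xi'|\leq1-\delta\}.
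\]
Let $k_1$ be the first index with $t_{k_1}<\delta$. We define $\cF_k$-measurable fields $\xi_k$, constant on the triangles of level $k$, starting from $\xi_0:=\xi$. Call a triangle $T$ of level $k<k_1$ active if $|\xi_k|\leq1-\delta$ on $T$. On an active triangle apply Lemma \ref{fem} with $A=-D^2V(t_k,\xi_k)$, and put
\[
v_k:=\beta^{-1}v_{f_k}1_{\{\eta_T\leq\sqrt\beta\}}.
\]
On the other triangles put $v_k:=0$. Let $\xi_{k+1}:=\xi_k+\nabla v_k$. By (d), $|\nabla v_k|=O(\beta^{-1/2})$. So for large $N$ all the $\xi_k$ satisfy $|\xi_k|\leq1-\delta/2$, and $v:=\sum_{k<k_1}v_k$ is admissible for $U_N(\xi)$.

Since $v_k$ is $\cF_{k+1}$-measurable,
\begin{equation}\label{gain}
\begin{aligned}
N^{-1/2}\,\EE\gamma_N(v_k)&=\EE\int f_kv_k+\sqrt N\,\EE\int(\rho_k-1)v_k\\
&=\EE\int f_kv_k+O(\beta^{-3/2}).
\end{aligned}
\end{equation}
Indeed, without the indicator $v_k$ would be conditionally centered. By (d) and \eqref{mom}, the part removed by the indicator contributes on $T$ at most
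\[
C\sqrt N\beta^{-1}|T|^{3/2}\,\EE\big[|\vartheta_T-1|\,\eta_T1_{\{\eta_T>\sqrt\beta\}}\big]=O(|T|\beta^{-3/2}).
\]

Write $V_k:=V(t_k,\xi_k)$, and let $T$ be active. Since $\int_T\nabla v_k=0$, Taylor's formula and (a) give
\begin{multline*}
\int_Tf_kv_k+\beta\int_T(V_{k+1}-V_k)\\
=\frac{1_{\{\eta_T\leq\sqrt\beta\}}}{2\beta}\int_Tf_kv_{f_k}-\frac{\beta|T|}{k_*}\partial_tV(t_k,\xi_k)+O\Big(\frac{|T|(1+\eta_T^3)}{\beta^2}\Big).
\end{multline*}
Removing the indicator costs $O(|T|\eta_T^4\beta^{-2})$. By (c), \eqref{norm} and \eqref{HJB},
\[
\frac1{2\beta}\EE\Big[\int_Tf_kv_{f_k}\Big|\cF_k\Big]\geq(1-\delta)\vartheta_T\frac{\beta|T|}{k_*}\partial_tV(t_k,\xi_k).
\]
So the two main terms cancel, up to a relative error $\delta+|\vartheta_T-1|$. On an inactive triangle, $V_{k+1}-V_k\geq-\phi_\delta(\sqrt{t_k}-\sqrt{t_{k+1}})$, where $\phi_\delta$ is the value of $\phi$ at radius $1-\delta$.

We sum over $T$ and $k<k_1$. We use \eqref{mom}, \eqref{gain}, the bound $V_{k_1}\leq\sqrt\delta\,\phi(0)$, and $\sum_{k<k_1}(2k_*\sqrt{t_k})^{-1}\leq1$. This yields
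\[
\frac{U_N(\xi)}{\beta\sqrt N}\geq\phi(\xi)-(\sqrt\delta+\delta)\phi(0)-\phi_\delta-O(\beta^{-1/2}).
\]
Let $N\to\infty$ and then $\delta\to0$. By \eqref{norm}, the first half of \eqref{two} follows.

\subsubsection*{Step 5: the upper bound}
Choose $R>1$ such that $\|D^2W(t,j')\|\leq\delta$ for $\delta\leq t\leq2$ and $|j'|\geq R-1$. Let
\[
\cA:=\{I\}\cup\{D^2W(t,j')^{-1}:\ \delta\leq t\leq2,\ |j'|\leq R\}.
\]
Put $s_k:=t_k+\delta$ and $j_0:=j$. On a triangle $T$ of level $k<k_*$ apply Lemma \ref{fem} with $A^{-1}=D^2W(s_{k+1},j_k)$ if $|j_k|\leq R$, and with $A=I$ otherwise. Put $\tau_k:=\tau_{f_k}$ and $j_{k+1}:=j_k+\beta^{-1}\bar\tau_k$.

For $w\in\cL$, spreading each point uniformly over its triangle of level $k_*$ changes $\gamma_N(w)$ by $O(\sqrt N)$. By (b), it follows that $\gamma_N(w)=\sqrt N\sum_k\int\tau_k\cdot\nabla w+O(\sqrt N)$. Hence
\begin{equation}\label{dual}
\sup_{w\in\cL}\Big\{\frac{\gamma_N(w)}{\beta\sqrt N}+\int j\cdot\nabla w\Big\}
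\leq\int|j_{k_*}|+\frac1\beta\int\Big|\sum_k(\tau_k-\bar\tau_k)\Big|+O(\beta^{-1}).
\end{equation}
The fields $\tau_k-\bar\tau_k$ are martingale differences in $L^2(T_0)$. By (c), the second term on the right has expectation at most $\sqrt{C_\cA k_*}/\beta=(2\pi C_\cA/\log\Lambda)^{1/2}$. We take $\Lambda$ so large that this is at most $\delta$.

The first term is at most $\int W(s_{k_*},j_{k_*})$. Put
\[
d_T:=\EE\Big[\int_T\{W(s_{k+1},j_{k+1})-W(s_k,j_k)\}\Big|\cF_k\Big].
\]
We expand in $j_{k+1}-j_k$. The linear term is conditionally centered. On $[\delta,2]\times\R^2$ the Hessian $D^2W$ is bounded and locally Lipschitz, so the cubic remainders below are valid for increments of any size. If $|j_k|\leq R$, then (c), \eqref{norm} and \eqref{HJB} give
\[
d_T\leq\frac{|T|}{k_*}\partial_tW(s_{k+1},j_k)\{(1+\delta)\vartheta_T-1\}+O\big(|T|\beta^{-3}\EE[1+\eta_T^3|\cF_k]\big).
\]
If $|j_k|>R$, then $\partial_tW\geq0$ and the choice of $R$ give
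\[
d_T\leq\frac{\delta(1+\delta)\vartheta_T|T|}{2k_*}+O\big(|T|\beta^{-3}\EE[\eta_T^3|\cF_k]\big).
\]
Summing over $T$ and $k$, and using \eqref{mom} and $\partial_tW\leq\phi(0)/(2\sqrt\delta)$, we get
\[
\EE\int W(s_{k_*},j_{k_*})\leq W(1+\delta,j)+\sqrt\delta\,\phi(0)+\delta+O(\beta^{-1}).
\]
The left side of \eqref{dual} is $1$-Lipschitz in $j$. So we may replace $j$ by $\sqrt{8\pi}\,j$, use \eqref{norm}, and let $N\to\infty$ and then $\delta\to0$. We obtain
\[
\limsup_N\frac{U_N^*(j)}{a_N}\leq\frac{W(1,\sqrt{8\pi}\,j)}{\sqrt{8\pi}}=H(j),
\]
which is the second half of \eqref{two}. \qed

\subsection{Proof of Proposition \ref{local}}

Choose $h=2^{-k}$ with $h\asymp n^{-1/4}$ if $m=2$, and $h\asymp n^{-3/(4m)}$ if $m\geq3$. Then
\[
nh^m\to\infty,\qquad h^2=o(r_n),\qquad h^{1-m}/n=o(r_n).
\]
Put $\varepsilon_n:=h^{1/2}r_n^{1/4}$, so that $h=o(\varepsilon_n)$ and $\varepsilon_n=o(r_n^{1/2})$. For large $n$ we have $Z_n^-\leq Z_n^+$. Changing one observation changes $Z_n^\pm$ by at most $\operatorname{diam}(K)/n$. By the Efron--Stein inequality, their variances are $O(1/n)=o(r_n^2)$. It therefore suffices to prove
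\[
\liminf_n\EE Z_n^-/r_n\geq J(u)\geq\limsup_n\EE Z_n^+/r_n .
\]

\subsubsection*{Step 1: reduction to uniform samples in the cells}
Let $T$ range over the cells of generation $k$, and let $\lambda_T$ be the uniform law on $T$. Put $N_T:=nP_n(T)$, and let $\bar p$ equal $P_0(T)/|T|$ on $T$. The density $p_0$ is Lipschitz on $K$, and the cells meeting $\partial K$ have total volume $O(h)$. Hence $\|p_0-\bar p\|_{L^1}=O(h)$.

By maximal coupling within each cell, we construct i.i.d.\ pairs $(X_i,X_i')$ such that $X_i'$ has density $\bar p$, lies in the same cell as $X_i$, and differs from $X_i$ with probability $O(h)$. Put
\[
\nu_n'(w):=\frac1n\sum_T\Big\{\sum_{X_i'\in T}w(X_i')-N_T\lambda_Tw\Big\}.
\]
To pass from $\nu_n(w-\Pi_kw)$ to $\nu_n'(w)$, one replaces $X_i$ by $X_i'$ and $P_0(\cdot|T)$ by $\lambda_T$. This moves an expected mass $O(h)$ over a distance $O(h)$. Therefore
\[
\EE\sup_{w\in\cL}|\nu_n(w-\Pi_kw)-\nu_n'(w)|=O(h^2).
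\]

Let $\mathcal B_n:=\{w\in\cL:\|w-u\|_{P_0}\leq\delta_n\}$. If $m\geq3$, then \eqref{chain} gives
\[
\EE\sup_{w\in\cL}|\nu_n(\Pi_kw)|\leq Cn^{-1/2}h^{1-m/2}=o(r_n).
\]
If $m=2$, choose $a$ with $2^a\asymp2^k/\log n$. For $w\in\mathcal B_n$,
\[
|\nu_n(\Pi_kw)|\leq|\nu_n(\Pi_au)|+\zeta_a\delta_n+C\sum_{a<i\leq k}2^{-i}\zeta_i .
\]
The right side has expectation $O(n^{-1/2}\log\log n)=o(r_n)$. In both cases,
\begin{equation}\label{reduce}
\EE\sup_{w\in\mathcal B_n}|\nu_n(w)-\nu_n'(w)|=o(r_n).
\end{equation}

Given the counts $N_T$, the points $X_i'$ are independent and uniform in their cells. After a rescaling which preserves slopes, the term of $\nu_n'$ indexed by $T$ is a copy of $n^{-1}|T|^{1/m}\gamma_{N_T}$. A point reflection of the cell only changes the signs of $\xi$ and $j$, which is harmless because $\Phi$ and $H$ are even. Define
\[
\omega_n(x):=\frac{|T|^{1/m}a_{N_T}}{nr_n|T|}\quad\text{for }x\in T .
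\]
For $m\geq3$ this equals $(N_T/(n|T|))^{1-1/m}$. For $m=2$ there is a further factor $(2\log N_T/\log n)^{1/2}$, which is at most $\sqrt2$ and tends to one in probability at a.e.\ point where $p_0>0$. For a.e.\ $x$, the ratio $N_T/(n|T|)$ tends to $p_0(x)$ in quadratic mean, with uniformly bounded second moments. Hence
\begin{equation}\label{omega}
\EE\int|\omega_n-p_0^{1-1/m}|\to0 .
\end{equation}

Fix $\epsilon\in(0,1)$. By Proposition \ref{cell}, for all $N\geq0$, and uniformly on given compact sets,
\begin{equation}\label{allN}
U_N\geq a_N(\Phi-\epsilon)-C_\epsilon,\qquad U_N^*\leq a_N(H+\epsilon)+C_\epsilon .
\end{equation}
Summed over the cells, the constants $C_\epsilon$ contribute $O(h^{1-m}/n)=o(r_n)$.

\subsubsection*{Step 2: the lower bound}
Let $\tilde u$ be the mollification of $u$ at radius $\varepsilon_n/2$. Then $|\nabla\tilde u|\leq\Lip(u)$, $\nabla\tilde u\to\nabla u$ a.e., and $\nabla\tilde u$ oscillates by $O(h/\varepsilon_n)=o(1)$ on each cell. Let $\xi_T$ be its value at a point of $T$. Let $v_T$ be any Lipschitz function which vanishes outside the interior of $T$ and satisfies $|\xi_T+\nabla v_T|\leq1$. Put
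\[
w:=\tilde u+(1-\epsilon)\sum_Tv_T .
\]
Then $|\nabla w|\leq1-\epsilon+\epsilon\Lip(u)+o(1)$ and $\|w-u\|_\infty\leq\varepsilon_n/2+Ch$. So for large $n$ the function $w$ is admissible for $Z_n^-$, whatever the $v_T$. We optimize each $v_T$ for $\nu_n'$, and note that $\EE\nu_n'(\tilde u)=0$. By \eqref{reduce} and \eqref{allN},
\[
\frac{\EE Z_n^-}{r_n}\geq(1-\epsilon)\,\EE\sum_T\int_T\omega_n\{\Phi(\xi_T)-\epsilon\}-o(1).
\]
Using \eqref{omega} and dominated convergence, and letting $\epsilon\to0$, we get $\liminf\EE Z_n^-/r_n\geq J(u)$.

\subsubsection*{Step 3: the upper bound}
Let $j$ be a continuous vector field with compact support in the open set $O:=\{p_0>0\}\cap\operatorname{int}K$. Let $j_T$ be its value at a point of $T$. Taking the supremum separately in each cell and using \eqref{allN}, we obtain
\[
\EE\sup_{w\in\cL}\Big\{\frac{\nu_n'(w)}{r_n}+\sum_T\int_T\omega_n\,j_T\cdot\nabla w\Big\}
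\leq\EE\sum_T\int_T\omega_n\{H(j_T)+\epsilon\}+o(1).
\]
By \eqref{omega}, we may replace $\omega_n$ by $p_0^{1-1/m}$ and $j_T$ by $j$ on both sides, at the cost of $o(1)$.

Any sequence $w_n\in\mathcal B_n$ converges to $u$ locally uniformly in $O$, so $\nabla w_n\to\nabla u$ weak-$*$ in $L^\infty(O)$. Thus $\int p_0^{1-1/m}j\cdot\nabla(w-u)\to0$ uniformly over $w\in\mathcal B_n$. With \eqref{reduce}, and letting $\epsilon\to0$,
\[
\limsup_n\frac{\EE Z_n^+}{r_n}\leq\int_Kp_0^{1-1/m}\{H(j)-j\cdot\nabla u\}.
\]
Finally let $j$ tend in $L^1(O)$ to the bounded field $-\nabla\Phi(\nabla u)$. The function $H$ is $1$-Lipschitz, and $H(j)-j\cdot\xi=\Phi(\xi)$ at $j=-\nabla\Phi(\xi)$. So the right side tends to $J(u)$. \qed

\end{document}
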